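# Gaussian Multiple Access Channels with Generalized Feedback That Attain the MISO Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users send confidential messages over a real Gaussian multiple access channel while overhearing each other through noisy in-band links. We ask whether links of finite gain can make them exactly as good as one two-antenna (MISO) transmitter with the same per-antenna powers. Assume independent noises, positive gains to the receiver and the eavesdropper, and a positive MISO secrecy capacity. Then the answer is yes if and only if an optimal MISO beam leaves some power unused. In that case the secrecy capacity region is obtained in closed form for all sufficiently strong links. Otherwise, apart from a boundary case, the sum-rate loss is of exact order $1/h$ in the common link gain $h$. The coding scheme also gives the exact secrecy capacity of the Gaussian relay-eavesdropper channel on an open set of parameters.

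## I. Introduction

Wireless users who hear each other can steer a joint signal away from an eavesdropper. To do so they must exchange information, and the exchange uses the same antennas as the beam. These two tasks conflict. A beam requires proportional inputs, but a user whose input is proportional to its partner's tells the partner nothing new.

Tang, Liu, Spasojević and Poor [1] modeled this situation as the *multiple access channel with generalized feedback and confidential messages* (MAC-GF-CM), an extension of the wiretap channel [2], [3]. They derived decode-and-forward rate regions and described the case of perfect feedback as a virtual MISO wiretap channel. We ask whether *noisy* feedback can suffice for the exact MISO secrecy capacity. The conflict above suggests that it cannot, and without an eavesdropper the MISO capacity is indeed never reached.

The MISO wiretap channel was solved in [4], and per-antenna constraints were treated in [5]. Achievable secrecy rates are known for the relay-eavesdropper channel [6] and for cribbing encoders [7]. Secrecy capacity is known for a class of relay channels with orthogonal components [8], and the secure degrees of freedom without feedback were found in [9]. Closest to our question, Awan, Zaidi and Vandendorpe [10] attain the MISO bound with an unlimited conference link. That link is noiseless and out of band, so the conflict does not arise. We know of no earlier determination of a nontrivial secrecy capacity region of the Gaussian MAC-GF-CM on an open set of parameters.

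In this work, we show that finite links can attain a positive MISO secrecy capacity exactly when an optimal beam leaves power unused. The spare power carries artificial noise that costs no secrecy rate, using the second optimal MISO input found by Liu, Liu, Poor and Shamai [11]. The inputs are then no longer proportional. The main difficulty is that the users must generate this correlated noise secretly, over the channel itself, without disturbing the receiver. A common linear code resolves this difficulty.

Section II gives the model. Section III presents the coding theorem, and Section IV applies it to two special cases. Section V contains the Gaussian capacity results and a numerical example. Proofs are in the Appendix.

## II. System Model

The channel is memoryless with law $p(y_1,y_2,y,z|x_1,x_2)$. The receiver observes $Y$, the eavesdropper observes $Z$, and user $t\in\{1,2\}$ observes $Y_t$. The messages $W_1,W_2$ are independent and uniform. The input $X_{ti}$ is a function of $W_t$, $Y_t^{i-1}$ and private randomness. No secret key is shared in advance.

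As in [1], a rate pair $(R_1,R_2)$ is achievable if the error probability and the leakage $\frac1nI(W_1,W_2;Z^n)$ can both be made to vanish. The secrecy capacity region is the closure of the set of achievable pairs.

In the Gaussian channel, with $X=(X_1,X_2)^T$,

$$
\begin{aligned}
Y&=a^TX+N_1, & Y_2&=\sqrt{h_{12}}\,X_1+N_{12},\\
Z&=b^TX+N_2, & Y_1&=\sqrt{h_{21}}\,X_2+N_{21},
\end{aligned}
$$

where $a=(\sqrt{h_1},\sqrt{h_2})^T$ and $b=(\sqrt{g_1},\sqrt{g_2})^T$. The noises are independent real standard Gaussians, and $\frac1n\sum_iE[X_{ti}^2]\le P_t$. We assume $h_t,g_t,P_t>0$ and write $C(s)=\frac12\log_2(1+s)$.

A *beam* is a vector $x\in\mathbb R^2$ with $x_t^2\le P_t$ for $t=1,2$. Its secrecy rate and its unused power are

$$
f(x)=C\big((a^Tx)^2\big)-C\big((b^Tx)^2\big),\qquad e(x)=P_1+P_2-\|x\|^2 .
$$

The MISO secrecy capacity is the maximum $C^*$ of $f$ over all beams [4], [5]. A maximizing beam is called *optimal*. We assume $C^*>0$ and define

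$$
\mathcal R^*=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le C^*\}.
$$

## III. Discrete Memoryless Channels

Let $U$ be a finite random variable and let $S$ be a function of $U$. Let $T_1,T_2$ take values in a finite field $\mathbb F_q$ and be conditionally independent given $U$. Let $X_t$ be a function of $(U,T_t)$. Finally, let $T$ be one of $T_1+T_2$, $T_1$ or $T_2$, and put

$$
V=(S,T),\qquad \tilde R_t=I(V;Z)-H(T|S)+H(T_t|U).
$$

**Theorem 1 (Aligned Randomization).** Suppose that

$$
\tilde R_1,\tilde R_2\ge0,\qquad \tilde R_1+\tilde R_2>I(X_1,X_2;Z).\tag{1}
$$

Then every nonnegative pair $(R_1,R_2)$ satisfying

$$R_1+\tilde R_1<I(T_1;Y_2|U,T_2),\tag{2}$$

$$R_2+\tilde R_2<I(T_2;Y_1|U,T_1),\tag{3}$$

$$R_1+R_2<I(V;Y)-I(V;Z)\tag{4}$$

is achievable. The same holds for real outputs under power constraints, provided $E[X_t^2]<P_t$.

Both users know $U$, but the receiver decodes only $V$. The rest of the input acts as artificial noise. User $t$ injects fresh randomness at rate $\tilde R_t$, and its partner decodes this randomness together with the message.

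Because both users employ the same linear code, the randomness occupies a rate of only $I(V;Z)$ at the receiver. Its total rate $\tilde R_1+\tilde R_2$ can be larger. Condition (1) says that this total exceeds what the eavesdropper learns, so the users' supply of secret common randomness never runs out.

The scheme draws on several known ideas. These are common linear codes for sums [12] and their use for secrecy [13], [9], backward decoding [14], the recycling of secret randomness between cooperating encoders [7], and the random binning method of [15].

## IV. Some Implications of the Results

### A. Relay-Eavesdropper Channel

Here $R_2=0$ and $Y_1=\varnothing$, so (3) cannot hold. When $S$ is constant, however, the scheme does not need the link from user 2 to user 1.

**Theorem 2 (One-Way Feedback).** Let $S$ be constant and $T=T_1+T_2$. If (1), (2) and (4) hold with $R_2=0$, then $R_1$ is achievable on the relay-eavesdropper channel. This also holds for real outputs when $E[X_t^2]<P_t$.

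### B. MISO Wiretap Channel

The right side of (4) is the Csiszár–Körner rate [3] of a single transmitter with input $(X_1,X_2)$ and auxiliary variable $V$. Thus, under (1) and with good enough feedback, the separated users match that transmitter for this choice of $V$. It remains to find an *optimal* $V$ of the required form. We do this next for the Gaussian channel.

## V. Gaussian Channels

We begin with a quantitative form of the conflict between beamforming and information exchange.

**Theorem 3 (Outer Bound).** For every pair in the secrecy capacity region there is a beam $x$ such that

$$
\begin{aligned}
R_1+R_2&\le f(x),\\
x_2^2\,(2^{2R_1}-1)&\le(h_1+h_{12})\,\|x\|^2e(x),\\
x_1^2\,(2^{2R_2}-1)&\le(h_2+h_{21})\,\|x\|^2e(x).
\end{aligned}
$$

The proof also applies when $b=0$. Optimal beams then use all the power, so without an eavesdropper finite links never attain the MISO capacity.

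Now suppose $h_1g_2\ne h_2g_1$, and put

$$
\theta=\sqrt{h_1/g_1},\qquad \delta=\sqrt{h_2}-\theta\sqrt{g_2}\ne0 .
$$

Let $\lambda>\max\{1,\theta^2\}$ be the larger root of

$$
(\lambda-1)(\lambda-\theta^2)=\lambda\,\delta^2P_2 ,\tag{5}
$$

and define

$$
z=\frac{\theta\delta\sqrt{P_2}}{\lambda-\theta^2},\qquad
v=\Big(\frac{z-\sqrt{g_2P_2}}{\sqrt{g_1}},\ \sqrt{P_2}\Big)^T,\qquad
P_1^*=v_1^2 .
$$

As shown in the Appendix, $v$ is the optimal beam when user 1 has unlimited power. The threshold $P_1^*$ does not depend on $P_1$. Define $P_2^*$ by exchanging the users. We also need

$$
\rho=\theta/\lambda,\qquad c=a-\rho b,\qquad \sigma^2=(\lambda-1)(1-\rho^2).
$$

Note that $c_1=\sqrt{h_1}(1-1/\lambda)>0$. Put $\hat c_t=c_t$ if $c_t\neq0$, and $\hat c_t=1$ otherwise.

**Theorem 4 (Secrecy Capacity Region).** Let $h_1g_2\ne h_2g_1$ and $P_1>P_1^*$. Then

$$
C^*=\tfrac12\log_2\lambda
=\log_2\frac{\sqrt{\delta^2P_2+(1+\theta)^2}+\sqrt{\delta^2P_2+(1-\theta)^2}}{2}.
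$$

Choose an integer $k\ge0$ and $p,d_1,d_2>0$ such that

$$
p<(k+1)(P_1-P_1^*),\qquad \operatorname{diag}(d_1,d_2)\prec vv^T+\operatorname{diag}(p,0),\tag{6}
$$

and such that the numbers $r_t=kC(z^2)+\frac12\log_2(\hat c_t^2d_t/\sigma^2)$ satisfy

$$
r_1,r_2>0,\qquad r_1+r_2>kC(z^2)+C(z^2+g_1p).\tag{7}
$$

Such a choice always exists. The secrecy capacity region equals $\mathcal R^*$ whenever

$$
C(h_{12}d_1)\ge(k+1)C^*+r_1,\qquad C(h_{21}d_2)\ge(k+1)C^*+r_2 .\tag{8}
$$

If $k=0$ and $c_2\ne0$, the first inequality in (8) alone implies that the relay-eavesdropper channel ($h_{21}=0$, $R_2=0$) has secrecy capacity $C^*$.

Theorems 3 and 4 together answer our question.

**Theorem 5 (Attainment of the MISO Capacity).** Under the assumptions of Section II, the following are equivalent.

- (a) The secrecy sum capacity equals $C^*$ for some finite $h_{12},h_{21}$.
- (b) The secrecy capacity region equals $\mathcal R^*$ whenever $h_{12}$ and $h_{21}$ are both sufficiently large.
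- (c) Some optimal beam has $e(x)>0$.
- (d) $h_1g_2\ne h_2g_1$, and $P_t>P_t^*$ for some $t$.

If instead $h_1g_2=h_2g_1$, or if $P_t<P_t^*$ for both $t$, then the secrecy sum capacity is $C^*-\Theta(1/h)$ as $h_{12}=h_{21}=h\to\infty$.

*Remark 1:* Condition (d) is typical at high power. We have $P_1^*/P_2\to g_2/g_1$ as $P_2\to\infty$, and likewise for $P_2^*$. Hence, if $h_1g_2\ne h_2g_1$ and $g_1P_1\ne g_2P_2$, condition (d) holds once both powers are multiplied by a large enough factor.

*Remark 2:* When $P_1>P_1^*>0$, the Gaussian decode-and-forward sum rates of [1] are strictly below $C^*$ for all finite link gains. This remains true if power back-off and negative input correlation are allowed. The proof follows that of Theorem 4.

As a numerical example, take the gains used in [1]: $h_1=h_2=0.6$, $g_1=0.2$ and $g_2=0.1$. At $P_1=P_2=1$ both thresholds $P_t^*$ exceed $100$, so the loss is $\Theta(1/h)$.

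At $P_1=100$ and $P_2=40$ we have $\lambda\approx5.515$, $v\approx(-2.262,\,6.325)^T$, $c\approx(0.634,\,0.675)^T$ and $\sigma^2\approx4.070$. The choice $k=0$, $p=94$, $d_1=76$, $d_2=31$ satisfies (6) and gives

$$
r_1\approx1.454,\qquad r_2\approx0.898,\qquad C(z^2+g_1p)\approx2.188,
$$

so (7) holds. With $h_{12}=h_{21}=0.6$, the inequalities (8) read $2.771>2.686$ and $2.146>2.130$. Thus inter-user links no stronger than the direct links already give the whole region $R_1+R_2\le C^*\approx1.232$ bits. The relay-eavesdropper channel with $h_{12}=0.6$ has the same secrecy capacity $C^*$. All the inequalities are strict, so both capacity results hold on open sets of parameters.

Condition (8) is only sufficient. We do not determine the smallest link gains that attain $C^*$, or the order of the loss when $P_t=P_t^*$.

## Appendix

*Proof:* (**Theorem 1**) We use $B$ blocks of length $n$. A variable of rate $r$ takes $2^{nr}$ values, and rounding is ignored. "Almost" means up to total variation $o(1)$ as $n\to\infty$ with $B$ fixed.

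We use two standard facts [16], [17], [15]. Let $(A^n,Q^n)$ be i.i.d. with $A$ finite. Let $\varphi$ be an independent two-universal random map of rate $r$, such as a random binning or a uniform random matrix.

- **(H1)** If $r>H(A|Q)$, then $A^n$ can be recovered from $(\varphi,\varphi(A^n),Q^n)$ with vanishing error probability.
- **(H2)** Let $\Psi$ be a function of $A^n$ of rate $r'$, possibly defined through other independent random maps. If $r+r'<H(A|Q)$, then $\varphi(A^n)$ is almost uniform and independent of $(Q^n,\Psi)$ and all the maps, taken jointly.

By symmetry assume $T=T_1+T_2$ or $T=T_2$. Then $(T,T_1)$ is an invertible linear function of $(T_1,T_2)$. Put $R=R_1+R_2$. We may also assume

$$
R<H(S|Z),\qquad R<I(S;T,Y).\tag{9}
$$

To see this, take an independent uniform $D\in\mathbb F_q$, append it to $S$ and $U$, and replace $T_2$ by $T_2+D$, keeping the inputs unchanged. Nothing in (1)–(4) changes. In terms of the old variables, the two right sides in (9) become

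$$
H(S|Z)+\log q\ge H(V|Z),\qquad I(S;Y)+\log q-H(T|S,Y)\ge I(V;Y).
$$

Both exceed $R$ by (4).

Let $\ell_0=H(T|S)-I(V;Z)$ and $\Delta=\tilde R_1+\tilde R_2-I(X_1,X_2;Z)>0$. Then

$$
H(T_t|U)=\ell_0+\tilde R_t,\qquad H(V|Z)=H(S)+\ell_0,
$$

and

$$
\begin{aligned}
H(U,T_1|V,Z)&=H(U,T_1,T_2)-I(X_1,X_2;Z)-H(V|Z)\\
&=H(U|S)+\ell_0+\Delta .
\end{aligned}\tag{10}
$$

For a sufficiently small $\eta\in(0,\Delta/2)$, set

$$
\ell=\ell_0-\eta,\qquad R_F=H(S)-R-\eta>0,\qquad R_K=H(U|S)+3\eta .
$$

By (2) and (3),

$$
\ell-R_1>H(T_1|U,T_2,Y_2),\qquad \ell-R_2>H(T_2|U,T_1,Y_1).\tag{11}
$$

**Code Construction:** For each block, independently draw a uniform matrix $G$ over $\mathbb F_q$ of rate $\ell$, and four random binnings. These define the following labels:

- $GT_t^n=(L_t,W_t)$, split into parts of rates $\ell-R_t$ and $R_t$;
- bin indices $W'$ and $F'$ of $S^n$, of rates $R$ and $R_F$;
- a bin index $F$ of $V^n$, of rate $R_F$;
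- a bin index $K$ of $(U^n,T_1^n)$, of rate $R_K$.

Write $W=(W_1,W_2)$. In the *ideal block*, all sequences are i.i.d. and the labels are computed from them. In the actual code, $L_1$ and $L_2$ are drawn uniformly in advance. Together with the maps they form the public codebook $\mathcal C$ of the block.

**Encoding:** At the start of a block, both users know a triple $(W',F',K')$, namely the triple $(W,F,K)$ of the preceding block. They use $K'$ to select the same $U^n$ according to the ideal law of $U^n$ given $(W',F')$. Specifically, the probabilities of typical sequences are rounded down to multiples of $2^{-nR_K}$, and the leftover mass goes to a fixed sequence.

User $t$ takes its new message as $W_t$. It privately draws $T_t^n$ from the ideal law given $U^n$ and $GT_t^n=(L_t,W_t)$, and sends the corresponding $X_t^n$. Conditional laws on null events are chosen arbitrarily.

Suppose that $(W',F',K',W)$ is uniform and independent of $\mathcal C$. We claim that the actual block is then almost ideal.

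- The ideal pair $(W',F')$ is almost uniform by (H2), because $R+R_F<H(S)$.
- Each typical $u^n$ lies in one bin. The rounding error, averaged over the bins, is therefore at most $o(1)+2^{n(H(U)+\eta-R-R_F-R_K)}=o(1)$.
- Since $\ell<H(T_t|U)$ and $T_1,T_2$ are conditionally independent, two applications of (H2) show that the ideal pair $(GT_1^n,GT_2^n)$ is almost uniform given $U^n$.

All remaining conditional laws agree, which proves the claim. We may thus analyze a single block under the ideal law.

**Decoding:** Each user recovers its partner's sequence $T_t^n$ from $L_t$ and its own observations. Both users can then compute $(W,F,K)$.

The receiver decodes backward. Given $(W,F)$, it computes $GT^n$ by linearity and recovers $V^n$ from $(F,GT^n,Y^n)$. From $S^n$ it reads $(W',F')$, which is the pair $(W,F)$ of the preceding block.

**Error Analysis:** The users decode correctly by (H1) and (11).

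At the receiver, a wrong candidate $(s^n,t^n)$ matches the known labels with probability $2^{-nR_F}$ if $t^n$ is correct, and $2^{-n(R_F+\ell)}$ otherwise. By the union bound over conditionally typical candidates, it suffices that

$$
R_F>H(S|T,Y),\qquad R_F+\ell=H(V|Z)-R-2\eta>H(V|Y).
$$

For small $\eta$, these follow from (9) and (4), respectively.

**Equivocation:** Apply (H2) five times, always conditioning on the maps.

1. $W'$ is almost uniform given $Z^n$, since $R<H(S|Z)$.
2. $GT^n$ is almost uniform given $(S^n,Z^n)$, since $\ell<\ell_0\le H(T|S,Z)$.
3. $F$ is almost uniform given $(Z^n,W',GT^n)$, since $R_F+R+\ell<H(V|Z)$.
4. $GT_1^n$ is almost uniform given $(V^n,Z^n)$, since (10) gives $H(T_1|V,Z)\ge\ell_0+\Delta$.
5. $K$ is almost uniform given $(V^n,Z^n,GT_1^n)$, since $R_K+\ell<H(U,T_1|V,Z)$ by (10).

At each step the conditioning determines all earlier labels, so the five labels are jointly almost uniform given $Z^n$. Moreover, $(GT^n,GT_1^n)$ is in bijection with $(L_1,W_1,L_2,W_2)$. Hence

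$$
(W',W,F,K)\text{ is almost uniform and independent of }(Z^n,\mathcal C).\tag{12}
$$

We now chain the blocks, indexed by $j$, starting from a uniform triple $(W(0),F(0),K(0))$. We claim that

$$
\big(W(0),\dots,W(j),F(j),K(j)\big)
$$

is almost uniform and independent of the eavesdropper's observations and the codebooks in blocks $1,\dots,j$.

Assume the claim for $j-1$. At a cost of $o(1)$, take it to hold exactly, with no earlier decoding error at the users. The triple entering block $j$ is then uniform. It is also independent of $W(0),\dots,W(j-2)$ and of those observations and codebooks, and hence so is all of block $j$. Now (12) proves the claim for $j$.

Every block is therefore almost ideal, and the total error probability vanishes. The messages have $O(n)$ bits for fixed $B$, so the $B$ blocks leak $o(n)$ bits.

It remains to start and end the chain. User 1 generates the initial triple and sends it to user 2 with an ordinary channel code. At the end, both users send $(W(B),F(B))$ to the receiver with an ordinary channel code. These two channels have positive capacity by (2) and (4). The two phases take $O(n)$ channel uses and reveal at most the $O(n)$ bits that they carry, with constants independent of $B$. Their effect on rate, leakage rate and power vanishes as $B\to\infty$.

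The inputs are bounded, and the empirical powers in each block converge in probability to $E[X_t^2]<P_t$. Markov's inequality thus yields fixed codebooks that meet the error, secrecy and power requirements together. ∎

*Proof:* (**Theorem 2**) Use the same code without $D$, $W'$, $F'$ and $F$. The sequence $U^n$ is selected from $K'$ alone. Since $K$ depends only on $(U^n,T_1^n)$, user 1 computes it without feedback. User 2 computes it after decoding $T_1^n$, which is possible by (2).

As $R_2=0$, all of $GT_2^n$ is public. The receiver therefore knows the first part of $GT^n$, which has rate

$$
\ell-R_1=H(T|Z)-R_1-\eta>H(T|Y).
$$

It recovers $T^n$ by (H1) and reads $W_1$ from $GT^n-GT_2^n$. Steps 2, 4 and 5 show that $(W_1,K)$ is almost uniform and independent of $(Z^n,\mathcal C)$. The chaining argument is unchanged. ∎

*Proof:* (**Theorem 3**) For a given code let $\Sigma=\frac1n\sum_iE[X_iX_i^T]$, $\alpha=\Sigma^{1/2}a$ and $\beta=\Sigma^{1/2}b$. Let the unit vector $\psi$ attain

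$$
\mu=\max_{\|\psi\|=1}\frac{1+(\alpha^T\psi)^2}{1+(\beta^T\psi)^2}\ge1 .
$$

Then $x=\Sigma^{1/2}\psi$ satisfies $xx^T\preceq\Sigma$. Hence $x$ is a beam, and $f(x)=\frac12\log_2\mu$.

The inputs are independent of $(N_1^n,N_2^n)$. As in [4], we may correlate $N_1$ with $N_2$ without changing the error probability or the leakage.

If $\mu=1$, then $\alpha=s\beta$ with $|s|\le1$. For this code $Y^n$ can then be made a degraded version of $Z^n$, and the sum rate is $o(1)$.

If $\mu>1$, put $y_0=a^Tx$, $z_0=b^Tx$ and $\tau=z_0/y_0\in(-1,1)$. Give the noises correlation $\tau$. The eigenvector equation for $\psi$ and the value of $\mu$ give

$$
\alpha-\mu\tau\beta=(\mu-1)\psi/y_0,\qquad(\mu-1)(1+z_0^2)=y_0^2(1-\tau^2).
$$

Consequently,

$$
\frac1n\sum_iE(Y_i-\mu\tau Z_i)^2=\frac{(\mu-1)^2}{y_0^2}+1-\tau^2+\tau^2(\mu-1)^2=\mu(1-\tau^2).
$$

By Fano's inequality and the secrecy condition,

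$$
n(R_1+R_2)-o(n)\le I(X^n;Y^n|Z^n)\le h(Y^n-\mu\tau Z^n)-h(N_1^n|N_2^n)\le nf(x).
$$

For the second inequality of the theorem, assume $x_2\ne0$, since otherwise it is trivial. With $w=(x_2,-x_1)^T$,

$$
w^T\Sigma w=w^T(\Sigma-xx^T)w\le\|x\|^2e(x).
$$

Give the receiver $Y_2^n$, $W_2$ and the private randomness of user 2, so that it knows $X_{2i}$ before time $i$. Since $X_1-(x_1/x_2)X_2=w^TX/x_2$, the Gaussian maximum entropy bound and concavity give

$$
nR_1-o(n)\le\sum_iI(X_{1i};Y_i,Y_{2i}|X_{2i})\le nC\Big((h_1+h_{12})\frac{w^T\Sigma w}{x_2^2}\Big).
$$

The bound on $R_2$ is symmetric. Taking a convergent subsequence of the beams completes the proof. ∎

*Proof:* (**Theorem 4**) Using $a^Tx=\theta\,b^Tx+\delta x_2$ and (5), completing the square gives

$$
(a^Tx)^2-\lambda(b^Tx)^2=(\lambda-1)\frac{x_2^2}{P_2}-(\lambda-\theta^2)\,g_1\Big(x_1-\frac{v_1}{v_2}x_2\Big)^2 .\tag{13}
$$

Thus $f(x)\le\frac12\log_2\lambda$ whenever $x_2^2\le P_2$, with equality at $v$. Since $P_1>P_1^*$, the vector $v$ is a beam and $C^*=\frac12\log_2\lambda$. Solving (5) gives the closed form. The converse follows from Theorem 3.

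The matrix $\Sigma_p=vv^T+\operatorname{diag}(p,0)$ is positive definite for $p>0$, so (6) holds for suitably small $p,d_1,d_2$. Since $z\ne0$, condition (7) then holds for large $k$.

**Input Distribution:** Treat $k+1$ channel uses as one letter. In uses $j=1,\dots,k$, send $vS_j$, where the $S_j$ are independent standard Gaussians. In the remaining use, send $X=\bar U+\bar E$, where

$$
\bar U\sim\mathcal N\big(0,\Sigma_p-\operatorname{diag}(d_1,d_2)\big),\qquad \bar E\sim\mathcal N\big(0,\operatorname{diag}(d_1,d_2)\big)
$$

are independent of each other and of the $S_j$. Set

$$
S=(S_1,\dots,S_k),\qquad U=(S,\bar U),\qquad T_t=\hat c_tX_t,\qquad T=c^TX .
$$

Then $T=T_1+T_2$ if $c_2\ne0$, and $T=T_1$ otherwise. The average powers are $P_1^*+p/(k+1)<P_1$ and $P_2$.

**Rate Evaluation:** Put $y=a^Tv$. The definitions give $b^Tv=z=\rho y$ and $1+y^2=\lambda(1+z^2)$. Hence

$$
y^2(1-\rho^2)=(\lambda-1)(1+z^2).\tag{14}
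$$

Consider the use with covariance $\Sigma_p$, and let $\nu=g_1p$. In terms of independent standard Gaussians $\xi_0,\xi_1$,

$$
a^TX=y\xi_0+\theta\sqrt\nu\,\xi_1,\quad b^TX=z\xi_0+\sqrt\nu\,\xi_1,\quad T=y(1-\rho^2)\xi_0+\rho(\lambda-1)\sqrt\nu\,\xi_1 .
$$

By (14),

$$
\begin{aligned}
\operatorname{Var}T&=\sigma^2(1+z^2)+\rho^2(\lambda-1)^2\nu,\\
\operatorname{Cov}(T,Z)&=\rho(\lambda-1)\operatorname{Var}Z,\qquad\operatorname{Var}Z=1+z^2+\nu,\\
\operatorname{Cov}(T,Y)&=(1-1/\lambda)\operatorname{Var}Y,\qquad\operatorname{Var}Y=1+y^2+\theta^2\nu .
\end{aligned}
$$

The terms in $\nu$ cancel from both conditional variances, leaving

$$
\operatorname{Var}(T|Z)=\sigma^2,\qquad\operatorname{Var}(T|Y)=\sigma^2/\lambda .
$$

This use therefore contributes exactly $C^*$ to (4), whatever the value of $p$, in agreement with [11, Theorem 2].

For the whole letter, with differential entropies in the definition of $\tilde R_t$, we obtain

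$$
\begin{gathered}
\tilde R_t=r_t,\qquad I(X_1,X_2;Z)=kC(z^2)+C(z^2+g_1p),\\
I(V;Y)-I(V;Z)=(k+1)C^* .
\end{gathered}
$$

The right sides of (2) and (3) are $C(h_{12}d_1)$ and $C(h_{21}d_2)$. By (7) and (8), conditions (1)–(4) hold strictly for the rates $(k+1)R_t$ whenever $R_1+R_2<C^*$. They remain strict if the inputs are scaled by a factor slightly below one, which makes both power constraints strict.

**Discretization:** Restrict the variables $S_j$, $\hat c_t\bar U_t$ and $\hat c_t\bar E_t$ to the grid $\{i/N:|i|\le N^2\}$, with probabilities proportional to their joint Gaussian density. The independence relations and the linear relation among $T,T_1,T_2$ are preserved exactly. Multiplication by $N$ and reduction modulo a prime $q>8N^2$ embed each of $T,T_1,T_2$ injectively in $\mathbb F_q$.

Every joint entropy in (1)–(4) involves some outputs and some number $m$ of coordinates of a unimodular integer transform of the grid variables. The joint mass-density of such a tuple, multiplied by $N^m$, is a normalized Riemann sum for the corresponding nondegenerate Gaussian density. It converges pointwise and has a Gaussian envelope uniformly in $N$. By dominated convergence, the entropy equals $m\log N$ plus the Gaussian differential entropy plus $o(1)$.

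The $\log N$ terms cancel in (1)–(4), and the powers converge as well. For large $N$, Theorem 1 therefore applies and gives $\mathcal R^*$. If $k=0$ and $c_2\ne0$, then $S$ is constant and $T=T_1+T_2$, so Theorem 2 gives the relay statement. ∎

*Proof:* (**Remark 2**) The Gaussian inputs of [1] have covariance $\Sigma=uu^T+\operatorname{diag}(d_1,d_2)$, where $u$ is the cooperative amplitude vector and $d_1,d_2\ge0$. Both sum rates in [1, Theorem 5] are at most $C(a^T\Sigma a)-C(b^T\Sigma b)$, and both are nonpositive when $d_1=d_2=0$.

Taking expectations in (13) shows that this upper bound reaches $C^*$ only if $X_1=(v_1/v_2)X_2$ almost surely. When $v_1\ne0$, this forces $d_1=d_2=0$. So no power allocation attains $C^*$, and by compactness the maximum is strictly smaller. ∎

*Proof:* (**Theorem 5**) Theorem 4 and symmetry give (d)⇒(b), and (b)⇒(a) is immediate.

If (a) holds, the beam supplied by Theorem 3 for a sum-capacity pair is optimal. If it had $e(x)=0$, then $x_1x_2\ne0$, and the same theorem would give $R_1=R_2=0$. This contradicts $C^*>0$, so (a)⇒(c).

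Next consider the line $x_2=\sqrt{P_2}$, parametrized by $\zeta=b^Tx$. On this line, $2^{2f}$ is the Rayleigh quotient at $(1,\zeta)$ of

$$
\begin{pmatrix}1+\delta^2P_2&\theta\delta\sqrt{P_2}\\ \theta\delta\sqrt{P_2}&\theta^2\end{pmatrix}.
$$

If $\delta=0$, every critical point has $f=0$. If $\delta\ne0$, the eigenvalues are the roots of (5). The smaller one is below $1$, and $(1,z)$ is an eigenvector for $\lambda$. Therefore

$$
x_2=\sqrt{P_2},\quad f(x)>0,\quad\frac{\partial f}{\partial x_1}(x)=0
\quad\Longrightarrow\quad\delta\ne0\ \text{ and }\ x=v.\tag{15}
$$

Assume (c). Scaling up a vector with $f>0$ strictly increases $f$, so one coordinate of the optimal beam is at full power. Up to a sign and an exchange of users, $x_2=\sqrt{P_2}$ and $x_1^2<P_1$. Then (15) gives $\delta\ne0$ and $P_1^*=x_1^2<P_1$. This proves (c)⇒(d).

It remains to prove the last assertion. Under its hypothesis, (d) fails, so every optimal beam is a corner of the rectangle of beams.

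For the upper bound on the loss, we use full decode-and-forward [1, Theorems 2 and 4]. With Gaussian inputs of covariance $\Sigma=uu^T+\operatorname{diag}(d_1,d_2)$, it achieves the sum rate

$$
\min\{C(hd_1)+C(hd_2),\ C(a^T\Sigma a)\}-C(b^T\Sigma b).
$$

Take an optimal corner $x^*$, $u=\sqrt{1-\gamma/h}\,x^*$ and $d_t=\gamma P_t/h$. For a sufficiently large constant $\gamma$, the second term attains the minimum, and the rate is $C^*-O(1/h)$.

For the lower bound on the loss, (15) and its symmetric version show that both partial derivatives of $f$ are nonzero at each optimal corner. By optimality they point outward. Hence there is $\kappa>0$ such that

$$
C^*-f(x)\ge\kappa\,e(x)
$$

for all beams near these corners.

Apply Theorem 3 to a sum-capacity pair. As $h\to\infty$ the sum rate tends to $C^*$, so the beam approaches the set of optimal corners, and one of the two rates eventually exceeds $C^*/3$. The corresponding inequality of Theorem 3 gives $e(x)=\Omega(1/h)$. The loss is therefore at least $\kappa\,e(x)=\Omega(1/h)$. ∎
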